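\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ker}{Ker}
\title{Explicit Matrices for Which $l_p$-minimization Equals $l_0$-minimization\\ Almost up to the Uniqueness Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Recovering every $k$-sparse vector of $\R^m$ takes at least $2k$ linear measurements. We construct, in deterministic polynomial time, a matrix with at most $(2+\eps)k$ rows for which $l_p$-minimization recovers every such vector whenever
$$0\le p\le p^{\ast}=c\,\eps^2\big/\log^4\big(2m/(\eps k)\big),$$
where $c>0$ is an absolute constant. Thus a fixed positive exponent suffices at every fixed ratio $m/k$. For $k\ge2$, no matrix of this size admits an exponent of larger order than $1/\log(m/k)$, while the standard Vandermonde matrix requires $p=O(1/k)$. For the same range of $p$, the construction needs only $(1+\eps)k$ rows to recover, on every support, all choices of the nonzero values outside an exponentially small set.
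\end{abstract}
\textbf{keywords:} sparse recovery, null space constant, explicit construction, expander graph, $l_0$-minimization, $l_p$-minimization

\section{INTRODUCTION}
Let $A\in\R^{n\times m}$ with $n<m$. Sparse recovery asks for the solution of $Ax=b$ with the fewest nonzero entries, that is, for the solution of the $l_0$-minimization
\begin{equation}\label{P0}
\min_{x\in\R^m}\|x\|_0\quad s.t.\quad Ax=b.
\end{equation}
A continuous substitute is the $l_p$-minimization with $0<p\le1$,
\begin{equation}\label{Pp}
\min_{x\in\R^m}\|x\|_p^p\quad s.t.\quad Ax=b,
\end{equation}
where $\|x\|_p^p=\sum_i|x_i|^p$. The reason to take $p<1$ is the number of measurements. Model (\ref{P0}) can recover all $k$-sparse vectors from $2k$ of them, whereas $p=1$ needs a number of order $k\log(m/k)$ \cite{FPRU}.

Peng, Yue and Li \cite{PYL} show that the solutions of (\ref{Pp}) solve (\ref{P0}) once $p$ is below a constant depending on $A$ and $b$. Wang, Yue and Peng \cite{WYP} ask for a value of this constant that can be calculated, and propose one in terms of the extreme nonzero eigenvalues of $A^TA$. These eigenvalues turn out not to control the constant (Example 1). Moreover, the usual recovery conditions are NP-hard to check \cite{TP}. It is therefore natural to construct the matrix and the exponent together.

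For random matrices good exponents are known. Chartrand and Staneva \cite{CS} prove that a Gaussian matrix with $C_1(p)k+pC_2(p)k\log(m/k)$ rows succeeds with high probability. Wang, Xu and Tang \cite{WXT} show that the recoverable sparsity approaches $n/2$ when $n/m\to1$ and $p\to0$. Neither result identifies a particular matrix that works. The deterministic matrices we know of are of two kinds. Vandermonde matrices, studied from this point of view in \cite{WZ}, have the least possible number of rows, but with the standard nodes their exponent is $O(1/k)$ (Example 2). Matrices built from expanders \cite{BGIKS,GLR} and explicit restricted isometries, including the recent ones of K\"ummerle and Mixon \cite{KM}, work at $p=1$ and so cannot avoid the factor $\log(m/k)$ in the number of rows.

This leaves the question whether one can write down a matrix with nearly $2k$ rows together with an exponent that does not deteriorate as the problem is scaled up. We prove that one can, for all $k$ and $m$. With $(2+\eps)k$ rows, the exponent
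\begin{equation}\label{pstar}
p^{\ast}=\frac{c\,\eps^2}{\log^4\big(2m/(\eps k)\big)}
\end{equation}
works for all $k$-sparse vectors, and with $(1+\eps)k$ rows it works for nearly all of them. For fixed $\eps$ and $k\ge2$, the first statement is optimal among all matrices up to the power of the logarithm.

Section 2 recalls the null space constant and the published results that we use. Section 3 contains the construction, the recovery theorems and two examples. Section 4 says what remains open.

Throughout, $\log$ has base 2, and $\|x\|$ without a subscript is the maximum norm. We write $x^{\ast}_j$ for the $j$-th largest modulus of an entry of $x$. We put $0^0=0$, so that (\ref{Pp}) with $p=0$ means (\ref{P0}). The parameters $\eps$ and $\alpha$ are reciprocals of positive integers. A matrix with $m$ columns is \emph{explicit} if it is rational and is produced by a deterministic algorithm in time polynomial in $m$ and $1/\eps$. All constants in $O(\cdot)$ are absolute.

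\section{PRELIMINARIES}
Recovery of all sparse vectors depends only on how evenly the vectors of $\Ker(A)$ are spread over their coordinates.

\begin{definition}[see \cite{CG}]
For $0\le p\le1$, the null space constant $h(p,A,k)$ is the least $h\in[0,\infty]$ such that
$$\sum_{j\le k}(z_j^{\ast})^p\le h\sum_{j>k}(z_j^{\ast})^p\qquad\text{for all }z\in\Ker(A).$$
\end{definition}

\begin{theorem}[\cite{GN}, see also \cite{CG}]\label{nsp}
Every $k$-sparse $x$ is the unique solution of (\ref{Pp}) with $b=Ax$ if and only if $h(p,A,k)<1$.
\end{theorem}

The next result limits the exponent of every matrix.

\begin{theorem}[{\cite[Lemma 2.4]{FPRU}}]\label{lower}
Let $0<p\le1$, $n<m$ and $1\le r<m/2$. If every $2r$-sparse $x$ solves (\ref{Pp}) with $b=Ax$, then $n\ge pr\ln(m/(4r))/\ln9$.
\end{theorem}

Take $r=\lfloor k/2\rfloor$. If $k\ge2$, $2k\le n\le3k$ and $h(p,A,k)<1$, it follows that
\begin{equation}\label{upper}
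p\le\frac{20}{\ln(m/(2k))}.
\end{equation}

We also use the Margulis--Gabber--Galil expanders.

\begin{theorem}[{see \cite[Theorem 8.2]{HLW}}]\label{exp}
For every perfect square $N$ one can construct in polynomial time an $8$-regular multigraph on $N$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$.
\end{theorem}

This graph has $4N$ edges. Every edge, including a loop, has two ends, and eight ends meet at each vertex. Since the spectral gap exceeds $1/2$, the set $\partial W$ of edges leaving a vertex set $W$ satisfies
\begin{equation}\label{cut}
|\partial W|\ge\tfrac12|W|\,(1-|W|/N).
\end{equation}
Finally, Markov's inequality states that a real polynomial $f$ of degree at most $Q$ satisfies $\max|f'|\le Q^2\max|f|$, both maxima being taken over $[-1,1]$.

\section{MAIN CONTRIBUTION}
The obstacle to an explicit construction is that there are too many supports to examine. We will arrange that a vector with $\ell$ nonzero entries, wherever they lie, is mapped to a vector whose significant entries lie in roughly the first $\ell$ positions. Only initial segments then matter, and there are few of those.

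We begin with two lemmas. The first handles initial segments. It is a quantitative real analogue of universally decodable matrices \cite{GV}, and its proof follows the principle of maximal volume \cite{GT}.

\begin{lemma}\label{mix}
For every $\nu\ge1$ one can compute, in time polynomial in $\nu$, a rational $\nu\times9\nu$ matrix $B$ and a number $\eta=2^{-g}$, where $g=O(\log2\nu)$ is a positive integer, with the following property. Let $u=(u^0,\dots,u^8)\ne0$ with $u^i\in\R^\nu$. Let $\ell_i(u)$ be the largest $j$ with $|u^i_j|>\eta\|u\|$, or $0$ if there is none, and put $\ell(u)=\sum_i\ell_i(u)$. Then $\|Bu\|\le\|u\|$, and
\begin{equation}\label{mixeq}
\ell(u)\le\nu\quad\Longrightarrow\quad|(Bu)_j|\ge\eta\|u\|\ \text{ for some }j\le\ell(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be a $\nu\times9\nu$ matrix, divided into nine blocks of $\nu$ columns. A tuple $(\ell_0,\dots,\ell_8)$ of nonnegative integers with sum $\ell\in[1,\nu]$ selects a square submatrix, formed by the first $\ell$ rows and by the first $\ell_i$ columns of block $i$ for each $i$. There are at most $Q=(\nu+1)^9$ such submatrices. Let $\Phi(M)$ be the product of their determinants.

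Start from the Cauchy matrix $M_{ij}=1/(i+j)$, for which $\Phi\ne0$. As long as $|\Phi|$ can be at least doubled by replacing one entry with a multiple of $Q^{-2}$ in $[-1,1]$, make such a replacement. The entries stay in $[-1,1]$ and have the common denominator $Q^2(10\nu)!$. Hence $\big|\log|\Phi|\big|$ is bounded by a polynomial in $\nu$, and the process ends in polynomial time.

Fix an entry of the final matrix, with value $t_0$. Let $f(t)$ be $\Phi$ as a function of this entry. It is a polynomial of degree at most $Q$; put $f_{\max}=\max_{[-1,1]}|f|$. By Markov's inequality, $|f|\ge f_{\max}/2$ at some multiple of $Q^{-2}$ in $[-1,1]$. The stopping rule therefore gives $|f(t_0)|\ge f_{\max}/4$.

Let $r$ be a real root of $f$, write $f=(t-r)f_1$, and let $r'$ be the point of $[-1,1]$ nearest to $r$. The polynomial $(t-r')f_1$ is bounded by $f_{\max}$ on $[-1,1]$ and vanishes at $r'$. Markov's inequality and the mean value theorem give $|f_1(t_0)|\le Q^2f_{\max}$. Hence $|t_0-r|\ge1/(4Q^2)$.

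If our entry is in position $(i,j)$ of a selected submatrix $P$, then $f$ has the factor $1+(t-t_0)(P^{-1})_{ji}$. So every entry of $P^{-1}$ has modulus at most $4Q^2$, and $\|Py\|\ge\|y\|/(4\nu Q^2)$ for all $y$.

Put $B=M/(9\nu)$, so that $\|Bu\|\le\|u\|$, and let $\eta$ be the largest power of 2 not exceeding $1/(72\nu^2Q^2)$. Suppose $\ell(u)\le\nu$. Write $u=u'+u''$, where $u'$ keeps the first $\ell_i(u)$ entries of each $u^i$. Then $\|u'\|=\|u\|$, so one of the first $\ell(u)$ entries of $Bu'$ has modulus at least $2\eta\|u\|$. Since $\|Bu''\|\le\eta\|u\|$, we obtain (\ref{mixeq}).
\end{proof}

The second lemma turns arbitrary supports into initial segments, by merging the coordinates along a binary tree.

\begin{lemma}\label{tree}
Let $d,\nu\ge1$ and $0<\alpha\le1$, and let $\eta$ be as in Lemma \ref{mix}. In time polynomial in $2^d$, $\nu$ and $1/\alpha$ one can compute a rational $\nu\times2^d$ matrix $T$ such that $\|Tx\|\le\|x\|$ for all $x$, and such that every $x$ with $\lfloor(1+\alpha)\|x\|_0\rfloor\le\nu$ satisfies
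$$\|Tx\|\ge\rho\|x\|,\qquad|(Tx)_i|\le\tfrac{\eta}{4}\|Tx\|\quad\text{for }i>(1+\alpha)\|x\|_0.$$
Here $\log(1/\rho)=O(\alpha^{-1}d^2\log^22\nu)$.
\end{lemma}

\begin{proof}
Put $\delta=\alpha/(2d)$ and $q=\lceil(2g+2)/\delta\rceil$. Then $(1+\delta)^d\le1+\alpha$ and $(1+\delta)^q\ge2^{\delta q}\ge4/\eta^2$. Let $\Theta=\mathrm{diag}(1,2^{-q},\dots,\nu^{-q})$. Define $T_j:\R^{2^j}\to\R^\nu$ by
$$T_0x=(x,0,\dots,0)^T,\qquad T_{j+1}(x',x'')=\Theta B\,(T_jx',T_jx'',0,\dots,0).$$
None of these maps increases the norm. We prove by induction that if $\lfloor(1+\delta)^j\|x\|_0\rfloor\le\nu$, then
$$\|T_jx\|\ge(\eta\nu^{-q})^j\|x\|,\qquad|(T_jx)_i|\le\tfrac\eta4\|T_jx\|\quad\text{for }i>(1+\delta)^j\|x\|_0.$$
This is clear for $j=0$. Let $x=(x',x'')\ne0$ satisfy the hypothesis for $j+1$, and put $u=(T_jx',T_jx'',0,\dots,0)$. By induction, $\|u\|\ge(\eta\nu^{-q})^j\|x\|$, and the integer $\ell=\ell(u)$ is at most $(1+\delta)^j\|x\|_0$. In particular $\ell\le\nu$, so (\ref{mixeq}) gives
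$$\|T_{j+1}x\|\ge\eta\ell^{-q}\|u\|\ge\eta\nu^{-q}\|u\|.$$
If $i>(1+\delta)^{j+1}\|x\|_0$, then $i>(1+\delta)\ell$, and so
$$|(T_{j+1}x)_i|\le i^{-q}\|u\|\le\tfrac{\eta^2}{4}\ell^{-q}\|u\|\le\tfrac\eta4\|T_{j+1}x\|.$$
This completes the induction. Take $T=T_d$ and $\rho=(\eta\nu^{-q})^d$.
\end{proof}

Lemma \ref{tree} already gives an explicit matrix with at most $(1+\alpha)s$ rows in which any $s$ of the $m$ columns have condition number $2^{O(\alpha^{-1}\log^2m\log^22s)}$. For an exponent that depends only on $m/s$ and $\eps$, we apply the lemma to short blocks and join the blocks along an expander.

Imposing local equations along a graph is Tanner's idea \cite{Tan}, used over $\R$ in \cite{GLR}. Here the variables on an edge are seen at different scales from its two ends, which is what allows an almost exact count of the large entries. Inequality (\ref{local}) below is modelled on the specialization of divisors from curves to graphs \cite{Bak}.

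\begin{theorem}\label{flat}
There is an absolute constant $C$ such that, for all $1\le s<m$ and $0<\eps\le1$, there is an explicit matrix $A$ with $m$ columns and at most $(1+\eps)s$ rows for which every $z\in\Ker(A)$ satisfies
\begin{equation}\label{flateq}
z_j^{\ast}\le\Big(\frac{2m}{\eps j}\Big)^{\kappa}z_{s+1}^{\ast}\quad(1\le j\le s),\qquad\text{where }\ \kappa=\frac C\eps\log^3\frac{2m}{\eps s}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\alpha=\eps/8$ and $L_0=\log(2m/(\eps s))\ge1$.

Suppose first that $\alpha s<20$, so that $\log m=O(L_0)$. Let $A$ consist of $m$ columns of the matrix of Lemma \ref{tree} with $d=\lceil\log m\rceil$ and $\nu=\lfloor(1+\alpha)s\rfloor$. Let $z\in\Ker(A)$, and let $z'$ keep its $s$ largest entries. Then
$$\rho z_1^{\ast}\le\|Az'\|=\|A(z-z')\|\le z_{s+1}^{\ast}.$$
As $\log(1/\rho)=O(L_0^4/\eps)$, this proves (\ref{flateq}). From now on $\alpha s\ge20$, and the proof has six steps.

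\medskip\noindent\emph{Step 1: The construction.}
Let $N$ be the largest perfect square not exceeding $\alpha s/20$, so that $N\ge\alpha s/80$. Let $R$ be the least power of 2 with $R\ge m/N$, and $H$ the least power of 2 with $H\ge144R/\alpha$. Put
$$\Lambda=\log H=O(L_0),\qquad w=\Big\lceil\frac{s/N+17}{1-3\alpha}\Big\rceil,\qquad\nu=w+8H.$$
Since $\alpha\le1/8$,
\begin{equation}\label{rows}
Nw\le\frac{s+18N}{1-3\alpha}\le\frac{1+\alpha}{1-3\alpha}\,s\le(1+\eps)s.
\end{equation}
In particular $w\le2R\le H$. Take $B$, $\eta=2^{-g}$, $T$ and $\rho$ from the two lemmas, with this $\nu$ and with $2^d=R$. Then $g=O(\Lambda)$ and $\log(1/\rho)=O(\Lambda^4/\alpha)$. As $\nu\ge2R$, Lemma \ref{tree} applies to every $x\in\R^R$. Set
$$\gamma=\big\lceil256(g+1)\Lambda^{3/2}/\alpha\big\rceil,\qquad\beta=\frac{4(g+1)}{\gamma^2},\qquad D=2\gamma\sqrt\Lambda,\qquad\tau=32D.$$
These choices give
\begin{equation}\label{par}
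\beta\tau\Lambda\le\alpha,\qquad\tau=O(\Lambda^3/\alpha).
\end{equation}
Let $a_1\le\dots\le a_{2H}$ be the integers $\pm\lceil\gamma\sqrt{\log i}\,\rceil$, $1\le i\le H$, listed with multiplicity. Thus $a_{2H+1-i}=-a_i$.

Divide the coordinates of $z\in\R^m$ into $N$ blocks of size at most $R$, one for each vertex $v$ of the graph of Theorem \ref{exp}. Let $z_v\in\R^R$ be the block of $v$, padded with zeros. To the two ends of each edge attach auxiliary vectors $\xi,\xi'\in\R^{2H}$, tied by
\begin{equation}\label{edge}
\xi'_{2H+1-i}=2^{a_i}\xi_i\qquad(1\le i\le2H).
\end{equation}
This relation is symmetric in the two ends. Let $\xi^1,\dots,\xi^8$ be the vectors at the eight ends meeting $v$, extended by zeros to length $\nu$. Impose at each vertex the equations
\begin{equation}\label{vertex}
Bu_v=0,\qquad\text{where }u_v=(Tz_v,\xi^1,\dots,\xi^8).
\end{equation}
After (\ref{edge}) is used there are $m+8HN$ unknowns and $N(w+8H)$ equations. So the solutions form a space of dimension at least $m-Nw$. Let $X\subset\R^m$ be its projection on the coordinates $z$, and let $A$ be a matrix of full row rank with kernel $X$. All coefficients have polynomial bit length, so Gaussian elimination finds $A$ in polynomial time.

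\medskip\noindent\emph{Step 2: An inequality at each vertex.}
Fix a nonzero solution of (\ref{edge}) and (\ref{vertex}). Call $\psi_v=\log\|u_v\|\in[-\infty,\infty)$ the height of $v$. Some height is finite, because $T$ is injective. Let $s_v$ be the number of entries of $z_v$ of modulus greater than $\eta\|u_v\|/2$. Define
$$F(y)=\#\{i:a_i<y\}-H,\qquad F(-\infty)=-H.$$
We claim that every vertex $v$ of finite height satisfies
\begin{equation}\label{local}
w<(1+\alpha)s_v+\sum_{v'\sim v}F(g+\psi_{v'}-\psi_v),
\end{equation}
where the sum runs over the eight ends at $v$, and $v'$ is the vertex at the opposite end.

Write $z_v=x+x'$, where $x$ keeps the $s_v$ large entries. Then $\|Tx'\|\le\eta\|u_v\|/2$ and $\|Tx\|\le2\|u_v\|$. By Lemma \ref{tree}, the entries of $Tz_v$ beyond position $(1+\alpha)s_v$ have modulus at most $\eta\|u_v\|$. Hence $\ell_0(u_v)\le(1+\alpha)s_v$.

Now let $\xi$ be the vector at an end meeting $v$. If $|\xi_i|>\eta\|u_v\|$, then (\ref{edge}) gives $a_i<g+\psi_{v'}-\psi_v$, and so $i\le H+F(g+\psi_{v'}-\psi_v)$. This bounds $\ell_1(u_v),\dots,\ell_8(u_v)$. Since $Bu_v=0$, Lemma \ref{mix} forces $\ell(u_v)>w+8H$, and (\ref{local}) follows.

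\medskip\noindent\emph{Step 3: The two ends of an edge nearly cancel.}
We show that, for $y\ge0$,
\begin{align}
&F(g-y)\le2,\qquad\text{and}\qquad F(g-y)=-H\ \text{ if }y\ge D,\label{Fa}\\
&F(g-y)+F(g+y)\le4+\alpha H/32,\label{Fb}\\
&2^{\beta y}F(g-y)+F(g+y)\le2\,(2^{\beta y}+1).\label{Fc}
\end{align}
Let $G(y)=\min\{H,2^{(y/\gamma)^2}\}$. The function $F$ is nondecreasing and $|F|\le H$. By the definition of the $a_i$,
$$F(y)\le G(y),\qquad F(-y-1)\le-\lfloor G(y)\rfloor\qquad(y\ge0).$$
Since $\gamma\ge2(g+1)$ and $D-g-1\ge\gamma\sqrt\Lambda$, this proves (\ref{Fa}). It also shows that $F(g\pm y)\le2$ for $y<g+1$, which gives (\ref{Fb}) and (\ref{Fc}) in that range. For $y\ge g+1$ we have
$$F(g-y)\le1-G(y-g-1),\qquad F(g+y)\le G(y+g+1)\le2^{\beta y}G(y-g-1).$$
This gives (\ref{Fc}). If also $y<D$, then $\beta y\le\alpha/32$ by (\ref{par}), and the left side of (\ref{Fb}) is at most $1+(2^{\beta y}-1)H\le1+\alpha H/32$. If $y\ge D$, it is at most $0$ by (\ref{Fa}).

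\medskip\noindent\emph{Step 4: Most heights are close together.}
Let $t$ be real. Suppose that $W=\{v:\psi_v\ge t\}$ is nonempty and that its density $\omega=|W|/N$ is at most $1-\alpha$. Call an edge of $\partial W$ steep if the heights of its ends differ by at least $D$, and let $E$ be the number of steep edges. Sum (\ref{local}) over $W$. Use (\ref{Fb}) for the at most $4|W|$ edges inside $W$, and (\ref{Fa}) for the edges of $\partial W$. Since $s_v\le R$, we get
$$0<(2R+16+\alpha H/8)\,|W|-HE.$$
As $2R+16\le\alpha H/8$, it follows that $E\le\alpha|W|/4\le(1-\omega)|W|/4$.

By (\ref{cut}), at least $(1-\omega)|W|/4$ edges of $\partial W$ are not steep. So the density $\omega'$ of $\{v:\psi_v\ge t-D\}$ is at least $\omega+\omega(1-\omega)/32$. Therefore either $\omega'=1$ or
$$\frac{\omega'}{1-\omega'}\ge\frac{33}{32}\cdot\frac{\omega}{1-\omega}.$$

Lower $t$ from $\max_v\psi_v$ in steps of $D$ until the density first exceeds $1-\alpha$. Multiply the solution by a constant so that this happens at $t=0$. At $t=D$ we have $\omega/(1-\omega)\le1/\alpha$. So for every integer $i\ge0$ the density at $t=iD$ is at most $\alpha^{-1}(32/33)^{i-1}$. Since $(33/32)^{32}\ge2$, we conclude that
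\begin{equation}\label{levels}
\#\{v:\psi_v\ge0\}>(1-\alpha)N,\qquad\#\{v:\psi_v\ge y\}\le\frac{2N}{\alpha}\,2^{-y/\tau}\quad(y\ge0).
\end{equation}

\medskip\noindent\emph{Step 5: More than $s$ entries are large.}
Let $V=\{v:\psi_v\ge0\}$ and $\phi_v=2^{\beta\psi_v}$. Multiply (\ref{local}) by $\phi_v$ and sum over $V$. An edge $vv'$ inside $V$ contributes at most $2(\phi_v+\phi_{v'})$, by (\ref{Fc}). An edge leaving $V$ at $v$ contributes at most $2\phi_v$, by (\ref{Fa}). Since $w>16$,
$$(w-16)(1-\alpha)N<(w-16)\sum_{v\in V}\phi_v\le(1+\alpha)\sum_{v\in V}\phi_vs_v.$$
If $\psi_v<\tau\Lambda$, then $\phi_v\le2^\alpha\le1+\alpha$ by (\ref{par}). By (\ref{par}) and (\ref{levels}), the other vertices contribute to $\sum\phi_vs_v$ at most
$$R\sum_{i\ge0}\frac{2N}{\alpha}\,2^{-\Lambda-i}\,2^{\beta\tau(\Lambda+i+1)}\le\frac{2RN}{\alpha H}\,2^{1/4}\sum_{i\ge0}2^{-7i/8}\le N.$$
Using $(1-\alpha)/(1+\alpha)^2\ge1-3\alpha$, we obtain
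$$\sum_{v\in V}s_v>(1-3\alpha)(w-16)N-N\ge\big((1-3\alpha)w-17\big)N\ge s.$$
Every entry counted on the left has modulus greater than $\eta/2$. Hence
\begin{equation}\label{many}
z_{s+1}^{\ast}>\eta/2.
\end{equation}
In particular a nonzero solution has $z\ne0$. So the projection on $X$ is injective and $\dim X\ge m-Nw$. By (\ref{rows}), $A$ has at most $(1+\eps)s$ rows.

\medskip\noindent\emph{Step 6: Few entries are much larger.}
The $j$ largest entries of $z$ meet at least $j/R$ blocks. Each of these has $\|u_v\|\ge\|Tz_v\|\ge\rho z_j^{\ast}$. If $\rho z_j^{\ast}\ge1$, then (\ref{levels}) and $NR\le2m$ give
$$\rho z_j^{\ast}\le\Big(\frac{2NR}{\alpha j}\Big)^{\tau}\le\Big(\frac{32m}{\eps j}\Big)^{\tau}.$$
If $\rho z_j^{\ast}<1$, the same bound is trivial. Together with (\ref{many}), this yields
$$z_j^{\ast}\le\frac{2}{\rho\eta}\Big(\frac{32m}{\eps j}\Big)^{\tau}z_{s+1}^{\ast},$$
which is unaffected by the rescaling in Step 4. Here $\tau=O(L_0^3/\eps)$ and $\log(2/(\rho\eta))=O(L_0^4/\eps)$, while $2m/(\eps j)\ge2^{L_0}$ for $j\le s$. This proves (\ref{flateq}).
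\end{proof}

A matrix with $n<m$ rows always has a nonzero null vector with at most $n+1$ nonzero entries. Theorem \ref{flat} says that, for our matrix, every nonzero null vector has nearly that many entries of comparable size. Raising comparable numbers to a small power makes them almost equal, and this leads to the main result.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $0<\eps\le1$ and $m>(2+\eps)k$, and define $p^{\ast}$ by (\ref{pstar}). There is an explicit matrix $A$ with $m$ columns and at most $(2+\eps)k$ rows such that
$$h(p,A,k)\le1-\eps/6\qquad\text{for all }0\le p\le p^{\ast}.$$
Consequently, for these $p$ and $b=Ax$, every $k$-sparse $x$ is the unique solution of both (\ref{P0}) and (\ref{Pp}). For arbitrary $x\in\R^m$, every solution $\hat x$ of (\ref{Pp}) satisfies
$$\|\hat x-x\|_p^p\le\frac{24}{\eps}\sum_{j>k}(x_j^{\ast})^p.$$
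\end{theorem}

\begin{proof}
Put $L=\log(2m/(\eps k))$. We first record an estimate that holds for any $s$ with $k\le s<m$. Let $A$ be the matrix of Theorem \ref{flat} for $s$ and $\eps/5$, so that $\kappa=O(L^3/\eps)$. Let $t$ be an integer with $\eps k/20\le t\le s$. Then $\log(10m/(\eps t))=O(L)$, and for $p\le p^{\ast}$ we have $\kappa pL=O(c\,\eps)$. So if $c$ is small enough, every $z\in\Ker(A)$ satisfies
\begin{equation}\label{head}
\sum_{j\le t}(z_j^{\ast})^p\le\frac{t}{1-\kappa p}\Big(\frac{10m}{\eps t}\Big)^{\kappa p}(z_{s+1}^{\ast})^p\le\Big(1+\frac\eps4\Big)\,t\,(z_{s+1}^{\ast})^p.
\end{equation}

Now take $s=\lfloor(2+\eps/2)k\rfloor$. The number of rows is at most $(1+\eps/5)(2+\eps/2)k\le(2+\eps)k$. Also
$$\sum_{j>k}(z_j^{\ast})^p\ge(s+1-k)(z_{s+1}^{\ast})^p\ge\Big(1+\frac\eps2\Big)k\,(z_{s+1}^{\ast})^p.$$
Comparing with (\ref{head}) for $t=k$ gives $h(p,A,k)\le(1+\eps/4)/(1+\eps/2)\le1-\eps/6$. Uniqueness follows from Theorem \ref{nsp}.

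For the last claim, let $z=\hat x-x$ and let $S$ index the $k$ largest entries of $x$. From $\|\hat x\|_p^p\le\|x\|_p^p$ and the triangle inequality for $|\cdot|^p$ we get
$$\sum_{j\notin S}|z_j|^p\le\sum_{j\in S}|z_j|^p+2\sum_{j\notin S}|x_j|^p.$$
The bound on $h(p,A,k)$ then gives $\|z\|_p^p\le2\sum_{j\notin S}|z_j|^p\le(24/\eps)\sum_{j\notin S}|x_j|^p$.
\end{proof}

With fewer than $2k$ rows, (\ref{P0}) cannot recover all $k$-sparse vectors. It can still recover most of them, down to about $k$ rows. The next theorem shows that (\ref{Pp}) does so too, with the same exponent.

\begin{theorem}\label{generic}
The constant $c$ in (\ref{pstar}) can be chosen so that the following also holds. Let $0<\eps\le1$, $k\ge10/\eps$ and $m>(1+\eps)k$. There is an explicit matrix $A$ with $m$ columns and at most $(1+\eps)k$ rows such that a uniformly random $\zeta\in[-1,1]^k$ has the following property with probability at least $1-2^{-k}$. For every index set $S$ of size $k$ and every $0\le p\le p^{\ast}$, the vector $x$ that carries the values $\zeta$, in order, on $S$ and vanishes elsewhere is the unique solution of (\ref{Pp}) with $b=Ax$.
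\end{theorem}

\begin{proof}
Put $t=\lfloor\eps k/10\rfloor\ge\eps k/20$ and $s=k+5t$. Let $A$ be the matrix of Theorem \ref{flat} for $s$ and $\eps/5$. It has at most $(1+\eps/5)(1+\eps/2)k\le(1+\eps)k$ rows, and (\ref{head}) applies to it. Set
$$\Gamma=\Big(\frac{10m}{\eps t}\Big)^{\kappa},\qquad\theta=2^{-60/\eps},\qquad\sigma=\frac{\theta}{16\Gamma}\Big(\frac{s}{em}\Big)^{s/t}.$$
By (\ref{flateq}), fewer than $t$ entries of any $z\in\Ker(A)$ exceed $\Gamma z_{s+1}^{\ast}$ in modulus. We have $\theta^t\le2^{-3k}$. Also $\log(1/\sigma)=O(L^4/\eps)$, where $L=\log(2m/(\eps k))$. Hence, if $c$ is small enough, every $p\le p^{\ast}$ satisfies $k\sigma^{-p}\le k+t$ and $pk\le t$.

\medskip\noindent\emph{Step 1: Two unlikely events.}
Let $\mathcal E_1$ be the event that at least $t$ entries of $\zeta$ have modulus less than $\theta$. Its probability is at most $2^k\theta^t\le2^{-k-1}$.

Let $\mathcal E_2$ be the event that there are a support $S$, a set $U$ with $|U|\le k+t$ and $|S\setminus U|\ge4t$, and a vector $z\in\Ker(A)$ such that
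\begin{equation}\label{near}
|x_j+z_j|\le\sigma\qquad\text{for all }j\notin U.
\end{equation}
Fix $S$, $U$ and a set $I\subset S\setminus U$ of size $4t$, and condition on the entries of $x$ outside $I$. Suppose that two outcomes $x,x'$ satisfy (\ref{near}), with null vectors $z,z'$. Then $|z_j-z'_j|\le2\sigma$ outside $U\cup I$, which has at most $s$ elements. So $(z-z')^{\ast}_{s+1}\le2\sigma$, and fewer than $t$ entries of $z-z'$ exceed $2\Gamma\sigma$ in modulus. By (\ref{near}), $|x_j-x'_j|\le4\Gamma\sigma$ for at least $3t$ indices $j\in I$.

Keeping $x'$ fixed, we see that the conditional probability that some $z$ satisfies (\ref{near}) is at most $2^{4t}(4\Gamma\sigma)^{3t}\le(16\Gamma\sigma)^{3t}$. There are at most $(em/s)^{2s}$ pairs $(S,U)$. Hence $\mathcal E_2$ has probability at most $\theta^{3t}\le2^{-k-1}$.

\medskip\noindent\emph{Step 2: Recovery outside these events.}
Assume that neither event occurs. Suppose that $\|x+z\|_p^p\le\|x\|_p^p$ for some $S$, some $p\le p^{\ast}$ and some nonzero $z\in\Ker(A)$. Put $\lambda=z_{s+1}^{\ast}$, which is positive by (\ref{flateq}). More than $5t$ indices outside $S$ have $|z_j|\ge\lambda$.

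Suppose $\lambda>\sigma$, and let $U=\{j:|x_j+z_j|>\sigma\}$. Then $|U|\sigma^p\le\|x\|_p^p\le k$, so $|U|\le k+t$. Since $|U\setminus S|>5t$, we get $|S\setminus U|\ge4t$. Thus $\mathcal E_2$ occurs, which is a contradiction.

Suppose $\lambda\le\sigma$, so that $\Gamma\lambda\le\theta/2$. Then all but at most $2t$ indices $j\in S$ have $|z_j|\le|x_j|/2$. For these indices the mean value theorem gives $|x_j|^p-|x_j+z_j|^p\le p|z_j|^p$. For the others the difference is at most $|z_j|^p$. By (\ref{head}), applied to the $k$ largest and to the $2t$ largest entries,
$$\sum_{j\in S}\big(|x_j|^p-|x_j+z_j|^p\big)\le\tfrac54(pk+2t)\lambda^p<5t\lambda^p\le\sum_{j\notin S}|z_j|^p.$$
This says that $\|x+z\|_p^p>\|x\|_p^p$, again a contradiction.
\end{proof}

We end with two examples that show why a construction was needed.

\begin{example}\upshape
Let $0<t<1/2$, and let $A\in\R^{2\times3}$ have orthonormal rows and kernel spanned by $(1,t,t)^T$. Put $x=(1,0,0)^T$ and $b=Ax$. Then $x$ is the unique solution of (\ref{P0}). The nonzero eigenvalues of $A^TA$ equal 1, and $A^T(AA^T)^{-1}b$ has full support. So the expression in \cite[Theorem 4]{WYP} is a positive number independent of $t$. However, the solution $(0,-t,-t)^T$ has smaller cost than $x$ as soon as $p>1/\log(1/t)$. That theorem therefore fails for small $t$. The cause is the eigenvalue bound in \cite[Lemma 1]{WYP}, which would give $\|Ax\|_2\ge1$, whereas $\|Ax\|_2\le\sqrt2\,t$.
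\end{example}

\begin{example}\upshape
Let $2k\le n\le3k$ and $n<m$, and let $A=(j^{\,i})_{0\le i<n,\,1\le j\le m}$. Model (\ref{P0}) recovers every $k$-sparse vector. The kernel contains the vector with entries $(-1)^j\binom nj$, $0\le j\le n$, followed by zeros. Beyond distance $k/4$ from $n/2$, each step outward multiplies $\binom nj$ by at most $5/7$. So for large $k$, each entry within distance $k/4$ of the centre exceeds each entry outside the $k$ central ones by a factor of at least $2^{c'k}$, with $c'>0$ absolute. Hence $h(p,A,k)\ge2^{c'pk}/5$, and recovery of all $k$-sparse vectors forces $p=O(1/k)$. For instance, if $m=100k$ and $n=\lfloor2.1k\rfloor$, the admissible exponent of this matrix tends to 0 as $k$ grows, while that of Theorem \ref{main} does not depend on $k$.
\end{example}

\section{CONCLUSION}
We have constructed explicit matrices for which $l_p$-minimization, with the exponent (\ref{pstar}), needs only a factor $1+\eps$ more measurements than $l_0$-minimization. This holds both for all sparse vectors and for typical ones. For fixed $\eps$, the exponent depends on the dimensions only through $m/k$.

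Three questions remain. The first is to close the gap between the fourth power of the logarithm in (\ref{pstar}) and the first power in (\ref{upper}). The second concerns exactly $2k$ rows, where Theorem \ref{main} with $\eps=1/(k+1)$ gives only an exponent of order $1/(k^2\log^4m)$. The third is algorithmic. Our theorems describe the global minimizer of (\ref{Pp}), and we have not shown that it can be found in polynomial time for these matrices. We have also made no attempt to optimize the constants, which are far from practical.

\end{document}
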